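# A Short Proof of Rating Convergence under Contractive Assimilate-Contrast Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**—Displayed ratings influence later raters, so the aggregate rating of a product need not settle down. Xie *et al.* used stochastic approximation theory to show that the aggregate opinion converges almost surely when the rating bias is contractive and the normalized aggregation weights are square-summable but not summable. We give a short, self-contained proof of this theorem, for every norm and all such weights. A telescoping variance bound shows that the *cube* of the averaged noise has summable increments, which forces the averaged noise to vanish. The limiting error $L$ then satisfies $L\le\rho L$ with $\rho<1$. No martingale convergence theorem, maximal inequality or smoothing of the norm is used. Convergence of the aggregate score follows for scoring rules continuous at the limit, a requirement that cannot simply be dropped. For the same weights, the method also covers order-based rating recency, provided that the conditional rating probabilities converge and their limits are positive on full windows.

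**Index Terms**—Online rating system, assimilate-contrast effects, stochastic approximation, strong law of large numbers

## 1 Introduction

An online rating system shows each user a summary of earlier ratings. Users tend to move toward a summary that is close to their own experience, and away from one that is far from it. These are the assimilate-contrast effects [2]. Each distorted rating enters the next summary, so the ratings are dependent and errors can feed on themselves.

Xie *et al.* [1] built a probabilistic model of this feedback. Their main convergence result is Theorem 1 of [1], whose general form is Theorem 2 of [1]. Suppose the law of the next rating is closer to a target than the current aggregate is, by a uniform factor below one. Suppose also that the normalized weights are square-summable but not summable. Then the aggregate converges to the target almost surely.

The usual proofs of such results rest on a martingale or supermartingale convergence theorem. For a non-Euclidean norm they add a smoothed Lyapunov function, an induction over shrinking boxes, or a recursion for auxiliary iterates. *How much of this does the rating model need?* It needs none of it, because ratings are bounded and the aggregate is an average with fixed weights. Our contributions are:

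- We prove the main theorem of [1] with no additional condition on the norm, the weights or the bias. The whole proof is Appendix A. Its only probabilistic limit principle is that a nonnegative series with summable expectations is almost surely finite.
- We reuse the argument, for the same weights, in two other settings of [1]. Under order-based recency we prove convergence when the rating probabilities converge, with positive limits on full windows. When only part of the population is contractive, we bound the limiting error.

Section 2 describes the model and Section 3 states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes. The appendices contain the proofs.

## 2 Online Rating Model

We recall the ratings first and their aggregation second. We fix one item and omit its index.

### 2.1 Modeling Ratings and Bias

**Ratings.** The ratings $R_1,R_2,\ldots$ take values in $\mathcal M=\{1,\ldots,M\}$. Let $\mathcal H_k$ be the $\sigma$-field generated by the history up to the $k$-th rating, taken to be trivial for $k\le0$. Let $\boldsymbol e_1,\ldots,\boldsymbol e_M$ be the standard basis of $\mathbb R^M$, and let $\mathcal O$ be the set of probability vectors in $\mathbb R^M$. The conditional law of the $k$-th rating is
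$$\boldsymbol q_k\triangleq\mathbb E[\boldsymbol e_{R_k}\mid\mathcal H_{k-1}]\in\mathcal O.$$

**Bias.** The rating $R_k$ is the sum of the user's intrinsic rating $r_k$ and a bias. Users are drawn independently of the past, and $r_k$ has law $\widetilde{\boldsymbol o}$. Selection bias may make $\widetilde{\boldsymbol o}$ differ from the opinion vector $\boldsymbol o$ of the whole population. The expected opinion bias is
$$\boldsymbol\Psi_k\triangleq\mathbb E[\boldsymbol e_{R_{k+1}}-\boldsymbol e_{r_{k+1}}\mid\mathcal H_k]=\boldsymbol q_{k+1}-\widetilde{\boldsymbol o}.\tag{1}$$
Equation (7) of [1] writes this displacement as a basis vector indexed by the bias, which can be zero or negative. We use (1), the only reading under which the noise term of [1] has conditional mean zero.

### 2.2 Modeling Rating Aggregation

Fix deterministic weights $\alpha_j\ge0$, with $\alpha_1>0$ so that all averages are defined. Put
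$$T_k\triangleq\sum_{j=1}^k\alpha_j,\qquad \omega_k\triangleq\frac{\alpha_k}{T_k}\in[0,1],\qquad \boldsymbol h_k\triangleq\frac1{T_k}\sum_{j=1}^k\alpha_j\boldsymbol e_{R_j}.$$
The vector $\boldsymbol h_k\in\mathcal O$ is the aggregate opinion. A scoring rule $A:\mathcal O\to[1,M]$ turns it into a number. An example is the average score $A(\boldsymbol h)=\sum_m mh_m$. The condition on the weights in [1] is
$$\sum_{k=1}^\infty\omega_k=\infty,\qquad\sum_{k=1}^\infty\omega_k^2<\infty.\tag{2}$$

## 3 Theoretical Analysis

We treat users who consult the aggregate, then users who consult recent ratings, and finally a mixed population. *The proofs are in Appendices A and B.*

### 3.1 Aggregate Opinion Heterogeneity

**Averaging the noise.** The probabilistic part of the argument is the following law of large numbers.

**Lemma 1.** *Suppose (2) holds. Let $W_1,W_2,\ldots$ be real random variables with $|W_k|\le1$ and $\mathbb E[W_jW_k]=0$ for $j\ne k$. Then*
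$$U_k\triangleq\frac1{T_k}\sum_{j=1}^k\alpha_jW_j\longrightarrow0\quad\text{almost surely.}$$

**Remark:** The increments of $U_k$ are at most $2\omega_k$ in size, and this bound is not summable. Cubing multiplies an increment by $3U_{k-1}^2$, up to an error of order $\omega_k^2$. The resulting series $\sum_k\omega_kU_{k-1}^2$ is exactly the one that the variance recursion controls.

**Convergence of opinions.** The main theorem follows.

**Theorem 1** (Theorems 1 and 2 of [1])**.** *Suppose (2) holds. Let $\|\cdot\|$ be any norm on $\mathbb R^M$ and let $\boldsymbol v\in[0,1]^M$. Suppose that, almost surely,*
$$\|\boldsymbol\Psi_k+\widetilde{\boldsymbol o}-\boldsymbol v\|\le\rho_k\|\boldsymbol h_k-\boldsymbol v\|\qquad\text{for all }k\ge1,\tag{3}$$
*where $\rho_k\ge0$ and $\rho\triangleq\sup_k\rho_k<1$. Then $\boldsymbol h_k\to\boldsymbol v$ almost surely. Consequently $\boldsymbol v\in\mathcal O$, and $A(\boldsymbol h_k)\to A(\boldsymbol v)$ almost surely for every $A$ continuous at $\boldsymbol v$.*

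**Remark:** The case $\boldsymbol v=\widetilde{\boldsymbol o}$ is Theorem 1 of [1]. The general case is Theorem 2 of [1], where the limit of the score is misprinted as $\boldsymbol v$. In [1], $\boldsymbol\Psi_k$ is a function of $k$ and $\boldsymbol h_k$. Here it may depend on the whole history.

Continuity of $A$ is not written in [1], but the assertion about scores is false for arbitrary $A$. Take $M=2$, equal weights, no bias and $\boldsymbol v=\widetilde{\boldsymbol o}=(1/2,1/2)$. Let $A$ equal $1$ at $\boldsymbol v$ and $2$ elsewhere. Conditions (2) and (3) hold, yet $A(\boldsymbol h_k)=2$ for every odd $k$.

**Corollary 1** (Corollary 1 of [1])**.** *Suppose the hypotheses of Theorem 1 hold with $\boldsymbol v=\widetilde{\boldsymbol o}=\boldsymbol o$. Then $\boldsymbol h_k\to\boldsymbol o$ almost surely. If $A$ is continuous at $\boldsymbol o$, then $A(\boldsymbol h_k)\to A(\boldsymbol o)$ almost surely.*

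### 3.2 Rating Recency

**Window dynamics.** Let $X_k=(R_{k-n+1},\ldots,R_k)$ be the window of the last $n$ ratings, with $R_j=0$ for $j\le0$. Let $\mathcal S$ be the finite set of such windows, and let $\mathcal R=\mathcal M^n$ be the set of full windows. Under order-based recency there are deterministic functions $f_k$ with
$$\mathbb P[R_k=m\mid\mathcal H_{k-1}]=f_k(m\mid X_{k-1}).$$
Thus $X_k$ is a Markov chain. Write $\boldsymbol P^{(k)}$ for its transition matrix from time $k-1$ to time $k$.

**Assumption 1.** *For every $m\in\mathcal M$ and $\boldsymbol s\in\mathcal S$, the limit $\lim_k f_k(m\mid\boldsymbol s)$ exists. It is positive when $\boldsymbol s\in\mathcal R$.*

**Remark:** In [1], each user's assimilate-contrast strength converges, and the bias law at the limiting strength has full support on full windows. If the bias law is continuous in the strength, averaging over users gives Assumption 1 by bounded convergence. That continuity is not stated in [1], so we make convergence of the $f_k$ an explicit hypothesis.

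**Theorem 2.** *Suppose Assumption 1 holds, and let $\boldsymbol P=\lim_k\boldsymbol P^{(k)}$. The equations $\boldsymbol\pi\boldsymbol P=\boldsymbol\pi$ and $\sum_{\boldsymbol s}\pi(\boldsymbol s)=1$ have a unique solution, which is positive on $\mathcal R$ and zero elsewhere. From every starting time and starting law, the law of $X_k$ tends to $\boldsymbol\pi$. If (2) also holds, then*
$$\boldsymbol h_k\longrightarrow\boldsymbol v_\pi\triangleq\sum_{\boldsymbol s\in\mathcal R}\pi(\boldsymbol s)\boldsymbol e_{s_n}\quad\text{almost surely,}$$
*and $A(\boldsymbol h_k)\to A(\boldsymbol v_\pi)$ almost surely for every $A$ continuous at $\boldsymbol v_\pi$.*

**Remark:** Under the stated hypotheses, this gives the limits described in Theorems 3–5 of [1]. Theorem 3 of [1] is worded with convergence of the law of $X_k$ as its only hypothesis, and we do not claim that version. If all users copy a random first rating, the law of $X_k$ converges while $\boldsymbol h_k=\boldsymbol e_{R_1}$ stays random.

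### 3.3 Hybrid Model

Now let a fraction $\lambda$ of the users behave arbitrarily, for example by following recent ratings.

**Corollary 2.** *Suppose (2) holds. Fix a norm, $\boldsymbol v\in\mathcal O$, $\lambda\in[0,1]$ and $\rho\in[0,1)$. Suppose that for all $k\ge 1$ we have $\boldsymbol q_{k+1}=(1-\lambda)\boldsymbol a_k+\lambda\boldsymbol b_k$, where $\boldsymbol a_k,\boldsymbol b_k\in\mathcal O$ and $\|\boldsymbol a_k-\boldsymbol v\|\le\rho\|\boldsymbol h_k-\boldsymbol v\|$. With $D=\max_m\|\boldsymbol e_m-\boldsymbol v\|$, almost surely*
$$\limsup_k\|\boldsymbol h_k-\boldsymbol v\|\le\frac{\lambda D}{1-(1-\lambda)\rho}.$$

**Remark:** For fixed $\rho$, the minority causes a long-run error of order at most $\lambda$. Convergence is not asserted.

## 4 Related Work

Zhang *et al.* [2] identified assimilate-contrast effects in rating data. The model and the convergence statements considered here are due to Xie *et al.* [1]. Their text describes a reduction to a stochastic difference equation, followed by stochastic approximation theory. Their supplementary proofs were not available to us, so we compare with the standard proofs in that theory.

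One line of work applies the almost-supermartingale theorem of Robbins and Siegmund [3] to a smooth Lyapunov function. The squared error serves for the Euclidean norm. For other norms, Chen *et al.* [4] introduced a generalized Moreau envelope, which Nguyen *et al.* [5] recently used for almost sure convergence. Our proof needs neither the convergence theorem nor the envelope.

A second line separates an averaged noise from the iterate, and we borrow this idea. Tsitsiklis [6] and Bertsekas and Tsitsiklis [7] combine it with supermartingale convergence and an induction over shrinking boxes in a weighted maximum norm. Bravo and Cominetti [8] use it to reduce to an inexact deterministic iteration. Chandak [9] uses it for an elementary treatment of arbitrary norms, obtaining mean-square and concentration bounds for steps $\beta/(k+h)$. Our limit superior argument is a compressed form of the shrinking-box idea, based on the classical Toeplitz inequality for weighted means.

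The shortest alternative that we can assemble from known results uses this same limit superior argument, and obtains the vanishing of the noise from the martingale strong law. That law requires Kronecker's lemma and the $L^2$ martingale convergence theorem, whose standard proofs use a maximal or upcrossing inequality [10]. Inequalities (4) and (5) below replace all three.

Lemma 1 is close to the criterion of Davenport, Erdős and LeVeque [11], developed by Lyons [12], which treats equal weights by selecting a subsequence and interpolating. The deterministic half of the lemma also follows from a lemma on slowly changing sequences due to Alber, Iusem and Solodov [13]. Such lemmas are usually proved by constructing successive level crossings, as in Lemma A.3 of [14]. We therefore do not claim Lemma 1 as a new fact. The simplification is that one identity for cubes replaces the subsequences or crossings. We know of no earlier source for this step, though it may be folklore. Appendix B uses Doeblin's classical contraction argument, and the strong ergodicity proved there is standard [15].

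The general stochastic approximation theorems cover cases that our argument does not, such as unbounded noise and random step sizes. Neither occurs in the model of [1].

## 5 Conclusion

For contractive bias and weights satisfying (2), convergence of the aggregate opinion follows from a telescoping sum, an identity for cubes and the inequality $L\le\rho L$. The argument is the same for every norm. With the same weights, it also gives convergence under order-based recency when Assumption 1 holds, and an error bound for partly contractive populations.

## Appendix A: Proof of the Main Theorem

**Proof of Lemma 1.** Put $U_0=0$. Then $|U_k|\le1$ and $U_k=(1-\omega_k)U_{k-1}+\omega_kW_k$. Since $\mathbb E[U_{k-1}W_k]=0$ and $(1-\omega_k)^2\le1-\omega_k$,
$$\omega_k\,\mathbb E[U_{k-1}^2]\le\mathbb E[U_{k-1}^2]-\mathbb E[U_k^2]+\omega_k^2.\tag{4}$$
Summing gives $\sum_k\omega_k\mathbb E[U_{k-1}^2]\le\sum_k\omega_k^2<\infty$. Hence $\sum_k\omega_kU_{k-1}^2<\infty$ almost surely. Fix an outcome for which this holds.

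The increment $d_k=U_k-U_{k-1}=\omega_k(W_k-U_{k-1})$ satisfies $|d_k|\le2\omega_k$, so
$$|U_k^3-U_{k-1}^3|=\big|3U_{k-1}^2d_k+(U_k+2U_{k-1})d_k^2\big|\le6\omega_kU_{k-1}^2+12\omega_k^2.\tag{5}$$
The right side is summable. Thus $U_k^3$ converges, and so does $U_k$. The limit is zero, because $\sum_k\omega_kU_{k-1}^2<\infty$ while $\sum_k\omega_k=\infty$. ∎

**Proof of Theorem 1.** By the definition of $\boldsymbol h_k$,
$$\boldsymbol h_k-\boldsymbol v=\frac1{T_k}\sum_{j=1}^k\alpha_j(\boldsymbol e_{R_j}-\boldsymbol q_j)+\frac1{T_k}\sum_{j=1}^k\alpha_j(\boldsymbol q_j-\boldsymbol v).\tag{6}$$
Each coordinate of $\boldsymbol e_{R_j}-\boldsymbol q_j$ lies in $[-1,1]$, is $\mathcal H_j$-measurable, and has mean zero given $\mathcal H_{j-1}$. It is therefore orthogonal to its predecessors. By Lemma 1, the first average in (6) tends to zero almost surely.

Since $T_k=\sum_{j\le k}\omega_jT_j\ge\alpha_1\sum_{j\le k}\omega_j\to\infty$, any fixed number of initial terms of the second average is negligible. The triangle inequality then gives, almost surely,
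$$L\triangleq\limsup_k\|\boldsymbol h_k-\boldsymbol v\|\le\limsup_k\|\boldsymbol q_k-\boldsymbol v\|.\tag{7}$$
By (1) and (3), the right side is at most $\rho L$. As $\mathcal O$ is bounded, $L$ is finite, and so $L=0$. The remaining assertions hold because $\mathcal O$ is closed and $A$ is continuous at $\boldsymbol v$. ∎

Corollary 1 is the case $\boldsymbol v=\boldsymbol o$.

## Appendix B: Proofs for Recency and the Hybrid Model

**Proof of Theorem 2.** *The limiting matrix.* Under $\boldsymbol P$, every window is full after $n$ steps. A further $n$ steps produce any prescribed full window with positive probability. Hence, for some $\epsilon>0$, the columns of $\boldsymbol P^{2n}$ indexed by $\mathcal R$ have all entries at least $\epsilon$, and the other columns vanish.

Subtracting $\epsilon$ from each entry of one positive column leaves a nonnegative matrix with row sums $1-\epsilon$. It does not change the action on row vectors $\boldsymbol z$ whose entries sum to zero. For such vectors, therefore,
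$$\|\boldsymbol z\boldsymbol P^{2n}\|_1\le(1-\epsilon)\|\boldsymbol z\|_1.\tag{8}$$
So $\boldsymbol P^{2n}$ is a contraction of the probability simplex, and it has a unique fixed point $\boldsymbol\pi$ there. The vector $\boldsymbol\pi\boldsymbol P$ is also fixed, so $\boldsymbol\pi\boldsymbol P=\boldsymbol\pi$. Applying (8) to the difference of two solutions proves the stated uniqueness. The identity $\boldsymbol\pi=\boldsymbol\pi\boldsymbol P^{2n}$ shows that the support is $\mathcal R$. Inequality (8) also gives
$$\delta_N\triangleq\max_{\boldsymbol\mu}\|\boldsymbol\mu\boldsymbol P^N-\boldsymbol\pi\|_1\longrightarrow0,$$
where $\boldsymbol\mu$ ranges over the laws on $\mathcal S$.

*The law of the window.* Fix $N\ge1$. The product $\boldsymbol Q_k=\boldsymbol P^{(k-N+1)}\cdots\boldsymbol P^{(k)}$ tends to $\boldsymbol P^N$, so
$$\limsup_k\,\max_{\boldsymbol\mu}\|\boldsymbol\mu\boldsymbol Q_k-\boldsymbol\pi\|_1\le\delta_N.\tag{9}$$
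Take $\boldsymbol\mu$ to be the law of $X_{k-N}$, and then let $N\to\infty$. The law of $X_k$ tends to $\boldsymbol\pi$, whatever the starting time and law.

*The aggregate.* Assume (2), fix $N$ again, and put $\boldsymbol q_k^{(N)}=\mathbb E[\boldsymbol e_{R_k}\mid\mathcal H_{k-N}]$. Split the sequence $\boldsymbol e_{R_k}-\boldsymbol q_k^{(N)}$ into $N$ sequences, each keeping one residue class of $k$ modulo $N$ and having zeros elsewhere. If $j<k$ lie in the same class, the $j$-th term is $\mathcal H_{k-N}$-measurable, while the $k$-th has mean zero given $\mathcal H_{k-N}$. Lemma 1 thus applies to every coordinate of each of the $N$ sequences. Adding their averages and arguing as in (6) and (7), we obtain almost surely
$$\limsup_k\|\boldsymbol h_k-\boldsymbol v_\pi\|_1\le\limsup_k\|\boldsymbol q_k^{(N)}-\boldsymbol v_\pi\|_1\le\delta_N.$$
For the last inequality, take $\boldsymbol\mu$ in (9) to be the point mass at $X_{k-N}$, and pass to the law of the last entry of the window. This does not increase $\ell_1$ distance. Letting $N\to\infty$ proves $\boldsymbol h_k\to\boldsymbol v_\pi$ almost surely, and continuity gives the assertion about $A$. ∎

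**Proof of Corollary 2.** Inequality (7) was derived without using (3). By convexity of the norm, $\|\boldsymbol b_k-\boldsymbol v\|\le D$. Hence $L\le(1-\lambda)\rho L+\lambda D$ almost surely, which rearranges to the claim. ∎
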